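# Entropy Determines the Adaptive Capability of Recurrent Neural Networks with Fixed Weights

Claude

*Autonomous unpublished manuscript*

A recurrent neural network with fixed weights can adapt to an uncertain environment. This letter determines how well it can do so over an infinite time interval, for an arbitrary environmental process. The network is used as a series-parallel identifier and is compared with the optimal identifier that is told the environment. In the worst case over plants, the least possible long-run excess error is an exact function of the Kolmogorov–Sinai entropy of the environment. For an ergodic environment of entropy \(h\) and plants of amplitude \(B\) in gaussian noise, it equals \(B^2\min\{1,h/C\}\), where \(C\) is the capacity of the gaussian channel with inputs \(\pm B\). The general formula requires no stationarity, observability, stability, or persistent excitation. Zero entropy is necessary and sufficient for arbitrarily accurate adaptation to every plant. In a stationary environment, online weight adjustment cannot improve on the formula.

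## 1 Introduction

Cotter and Conwell (1990) observed that a network can learn without changing its weights. Using his neural filtering theorem (Lo, 1994), Lo (2009) asked under what condition, and how accurately, such an *accommodative* network can adapt. He called an environmental process adaptation-fit if the best predictor of the plant output eventually does nearly as well as the best predictor that knows the environment. He gave two sufficient conditions, observability and constancy, and obtained a network for each finite time interval. This leaves open what condition is necessary, what is lost when it fails, and whether one network can serve for all time.

This letter answers the three questions for the long-run average error. For a stationary ergodic environment with entropy \(h\), the least error that can be guaranteed for every plant is as follows. If the plant output is a function of norm at most \(B\) plus white gaussian noise, the error is

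\[
B^2\min\{1,h/C\}. \tag{1.1}
\]

If the output has norm at most \(B\) and the disturbance enters in an arbitrary way, as in Lo's formulation, the error is \(B^2\rho^2\), where \(\rho\in[0,1]\) solves

\[
\psi(\rho):=\tfrac12(1+\rho)\log(1+\rho)+\tfrac12(1-\rho)\log(1-\rho)=\min\{h,\log 2\}. \tag{1.2}
\]

Neither formula depends on the dimension of the output. Theorem 1 treats general disturbances and all environmental processes, including individual sequences.

The closest earlier results are of four kinds. Bishop and Bonilla (2023) approximate Bayesian filters by recurrent networks uniformly in time for a particular class of models. Sharan, Kakade, Liang, and Valiant (2018) compare finite-window predictors with the predictor that sees the whole past, with bounds that are tight up to constants. McGoff and Nobel (2020) show that zero-entropy dynamical models separate signal from noise and that positive-entropy models may fail to do so. Their criterion is qualitative. Finally, Feder, Merhav, and Gutman (1992) relate the finite-state predictability of a directly observed binary sequence to its compressibility, and Weissman, Merhav, and Somekh-Baruch (2001) study finite-state prediction of a noisy binary sequence. To our knowledge, the exact cost of an environment that is seen only through a plant has not been determined before.

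Entropy is also compared with capacity in state estimation over communication channels (Kawan & Yüksel, 2018). There the encoder is designed to help the estimator. Here the plant is the encoder, and the problem is to find the least helpful one.

Section 2 formulates the problem and states the main theorem. Section 3 constructs the network, and section 4 constructs plants for which no network does better. Section 5 derives formulas 1.1 and 1.2. Section 6 draws consequences and shows that the worst case is attained by plants chosen at random.

## 2 Formulation of System Identification

Logarithms are natural, \(D\) denotes relative entropy, \(y_s^t=(y_s,\dots,y_t)\), and

\[
\operatorname{mmse}(\zeta\mid\mathcal G)=E\|\zeta-E[\zeta\mid\mathcal G]\|^2 .
\]

**The disturbance.** Let \(X\) be a compact convex metrizable subset of a locally convex space. Let \(x\mapsto W_x\) be a weakly continuous map from \(X\) to the probability laws on \(R^d\). We make two assumptions.

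1. There is \(V<\infty\) with \(\int\|y\|^2\,dW_x\le V\) for all \(x\).
2. On the convex hull of each finite subset of \(X\), the map \(x\mapsto W_x\) is continuous in total variation and has finite Shannon capacity.

The mean \(m(x)\) of \(W_x\) is then continuous, and \(\|m(x)\|^2\le V\).

**The plant.** The environmental process \(\theta=(\theta_t)_{t\in Z}\) is any stochastic process in a compact metric space \(\Theta\). The inputs \(u_t\) lie in a compact set \(U\) in a Euclidean space. A plant of order \(r\) is a continuous \(X\)-valued function \(f\), which determines

\[
x_t=f\bigl(y_{t-r}^{t-1},\,u_{t-r}^{t},\,\theta_{t-r}^{t}\bigr).
\]

Put \(z_t=(u_t,y_{t-1})\) and \(\mathcal Z_t=\sigma(z_s:s\le t)\). A *run* of the plant is a joint process \((\theta,u,y)\) such that, for \(t\ge1\),

\[
\operatorname{law}(y_t\mid\theta,\mathcal Z_t)=W_{x_t}. \tag{2.1}
\]

Initial values and inputs are otherwise unrestricted, so closed-loop operation is allowed. The optimal identifier that knows the environment outputs \(m(x_t)\).

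**Example 1 (bounded outputs).** Let \(X\) be the set of all laws on the ball of radius \(B\), with the weak topology, and let \(W_x=x\). The convex hull of \(k\) laws has capacity at most \(\log k\). This example contains the plants of Lo (2009) that have an independent, identically distributed disturbance and are continuous in their other arguments. We also allow dependence on finitely many past values of \(\theta\). Corollaries 1 and 2 treat plants that read only \(\theta_t\).

**Example 2 (gaussian noise).** Let \(X\) be the ball of radius \(B\) in \(R^d\), and let \(y_t=x_t+\xi_t\) with \(\xi_t\sim N(0,\sigma^2I)\) and \(\sigma>0\). Any zero-mean noise with a bounded density and finite variance also satisfies our assumptions.

**The network.** A series-parallel identifier receives \(z_t\) at time \(t\). We use one hidden layer of interconnected neurons:

\[
s_t=\tanh(A_1s_{t-1}+A_2z_t+w_1)+e_t,\qquad \alpha_t=A_3s_t+w_2,\qquad s_0=0. \tag{2.2}
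\]

A network is specified by its fixed weights and a tolerance \(\delta>0\), which the designer may choose as small as desired. It must work for all perturbations \(e_t\) with \(\|e_t\|_\infty\le\delta\). Thus it may not rely on infinitely precise arithmetic.

**Definition 1.** The *error* of a network on a run is

\[
\sup_{(e_t)}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T E\|\alpha_t-m(x_t)\|^2 .
\]

The *price of accommodation* of \(\theta\) is

\[
\Pi(\theta)=\sup_{\text{plants}}\ \inf_{\text{networks}}\ \sup_{\text{runs}}\ \text{error}.
\]

**Entropy.** Let \(S\) be the shift, \((S\theta)_t=\theta_{t+1}\). The *limit laws* of \(\theta\) are the weak limit points of

\[
\mu_T=\frac1T\sum_{t=1}^T\operatorname{law}(S^t\theta).
\]

They form a nonempty compact set \(M(\theta)\) of invariant laws on \(\Theta^Z\). For stationary \(\theta\), this set consists of the law of \(\theta\).

Let \(h(\mu)\in[0,\infty]\) be the Kolmogorov–Sinai entropy of \(\mu\). For \(\omega\in\Theta^Z\), let \(\bar h(\omega)\) be the entropy of the ergodic law for which \(\omega\) is generic, or zero if there is none. This is an invariant Borel function. We use three standard facts (Walters, 1982; Gray, 2011).

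- **Ergodic decomposition.** For every invariant \(\mu\), \(h(\mu)=\int\bar h\,d\mu\).
- **Shannon–McMillan–Breiman theorem.** Let \(a_t\) be the cell of a finite Borel partition \(\mathcal A\) of \(\Theta\) that contains \(\theta_t\), and put \(J_n=-\log\mu(a_1^n\mid a_{-\infty}^0)\). Then \(J_n/n\) converges almost surely and in \(L^1\) to an invariant function \(h_{\mathcal A}\), which is measurable with respect to \(a_{-\infty}^0\). Along refining partitions with diameters tending to zero, \(h_{\mathcal A}\uparrow\bar h\) almost surely.
- **Rokhlin's lemma.** Suppose an invertible measure-preserving map of a standard probability space has almost no periodic points. For every \(n\) and \(\epsilon\), there is a set whose first \(n\) images are disjoint and have total measure greater than \(1-\epsilon\).

For a law \(P\) on \(X\), draw \(x\sim P\) and then \(y\sim W_x\). Write \(I(P)=I(x;y)\) and \(v(P)=E\|m(x)-Em(x)\|^2\). Define

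\[
\Phi(h)=\sup\Bigl\{\sum_j\lambda_jv(P_j):\ \sum_j\lambda_jI(P_j)\le h\Bigr\},
\qquad
\Psi(\mu)=\int\Phi(\bar h)\,d\mu . \tag{2.3}
\]

The supremum is over finite probability vectors \((\lambda_j)\) and finitely supported laws \(P_j\). The function \(\Phi\) depends only on the disturbance.

We can now state the main theorem.

**Theorem 1.** *For every environmental process,*

\[
\Pi(\theta)=\sup_{\mu\in M(\theta)}\Psi(\mu).
\]

*In particular, \(\Pi(\theta)=\Phi(h)\) if \(\theta\) is stationary and ergodic with entropy \(h\). In example 1, \(\Phi(h)=B^2\rho^2\), with \(\rho\) given by equation 1.2. In example 2, \(\Phi(h)=B^2\min\{1,h/C\}\), where*

\[
C=\log2-E\log\bigl(1+e^{-2B^2/\sigma^2-2BN/\sigma}\bigr),\qquad N\sim N(0,1).
\]

Theorem 1 follows from theorems 2, 3, and 4. Their proofs use the following lemma.

**Lemma 1.**

*(a) If \(\mathcal G\subset\mathcal G'\) and \(\operatorname{law}(y\mid x,\mathcal G')=W_x\), then*

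\[
0\le\operatorname{mmse}(m(x)\mid\mathcal G)-\operatorname{mmse}(m(x)\mid\mathcal G')\le4V\,I(y;\mathcal G'\mid\mathcal G).
\]

*(b) The function \(\Phi\) is nondecreasing, concave, and continuous on \([0,\infty]\), and \(\Phi(h)\le\min\{V,4Vh\}\).*

*(c) Every law \(P\) on \(X\) satisfies \(v(P)\le\Phi(I(P))\).*

**Proof.** Let \(Q,R\) have second moments at most \(V\), and let \(q,q'\) be their densities with respect to a common measure. By the Cauchy–Schwarz inequality,

\[
\Bigl\|\int y\,d(Q-R)\Bigr\|^2
\le\int(\sqrt q-\sqrt{q'})^2\int\|y\|^2(\sqrt q+\sqrt{q'})^2
\le4V\,D(Q\|R). \tag{2.4}
\]

The difference in part (a) equals \(E\|E[y\mid\mathcal G']-E[y\mid\mathcal G]\|^2\). Applying inequality 2.4 to the two conditional laws proves (a).

Inequality 2.4 also gives \(v(P)\le4VI(P)\), and clearly \(v(P)\le V\). Monotonicity and concavity follow from the definition. Continuity at zero follows from the bound \(4Vh\). Continuity at infinity holds because finitely supported laws have finite information. This proves (b).

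For (c), let \(\hat P_k\) be the empirical law of \(k\) independent samples from \(P\). Concavity of mutual information in the input law gives \(EI(\hat P_k)\le I(P)\). Hence

\[
(1-1/k)v(P)=Ev(\hat P_k)\le E\Phi(I(\hat P_k))\le\Phi(I(P)).
\]

Let \(k\to\infty\). ∎

## 3 Accommodating an Environmental Process of Given Entropy

The main theorem of this section is stronger than the upper bound in theorem 1. One network serves a whole family of plants and environments, under every input.

We need two known results.

- **Minimax theorem (Fan, 1953).** Let \(K\) be compact and convex, and let \(\mathcal H\) be convex. If a real function \(L(\varphi,\kappa)\) is convex in \(\varphi\in\mathcal H\), and is affine and continuous in \(\kappa\in K\), then \(\inf_\varphi\max_\kappa L=\max_\kappa\inf_\varphi L\).
- **Approximation theorem (Hornik, 1991).** For every finite measure on a Euclidean space, the linear span of the functions \(\zeta\mapsto\tanh(w\cdot\zeta+w_0)\) is dense in \(L^2\).

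**Theorem 2.** *Let \(\mathcal F\) be a family of plants of order \(r\) that is compact under uniform convergence on compact sets. Let \(\mathcal M\) be a nonempty compact set of invariant laws on \(\Theta^Z\). For every \(\epsilon>0\), there is one network whose error is at most*

\[
\sup_{\mu\in\mathcal M}\Psi(\mu)+\epsilon
\]

*for every \(f\in\mathcal F\), every \(\theta\) with \(M(\theta)\subset\mathcal M\), and every run.*

We regard \(f\) as an additional random variable that is constant in time. Call a law \(\kappa\) on \(\mathcal F\times(\Theta\times U\times R^d)^Z\) *admissible* if it is shift invariant and

\[
\operatorname{law}(y_0\mid f,\theta,\mathcal Z_0)=W_{x_0}.
\]

Put \(\beta(\kappa)=\operatorname{mmse}(m(x_0)\mid\mathcal Z_0)\).

**Lemma 2.** *If \(\kappa\) is admissible and its \(\theta\)-marginal is \(\mu\), then \(\beta(\kappa)\le\Psi(\mu)\).*

**Proof.** Since \(y_t\) is \(\mathcal Z_{t+1}\)-measurable, every finite-valued random variable \(\Xi\) satisfies

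\[
\sum_{t=1}^nI(\Xi;y_t\mid\mathcal Z_t)
\le\sum_{t=1}^n\bigl[H(\Xi\mid\mathcal Z_t)-H(\Xi\mid\mathcal Z_{t+1})\bigr]
\le H(\Xi). \tag{3.1}
\]

This use of the chain rule is familiar in Bayesian prediction (Barron, 1987; Sharan et al., 2018).

Let \(\hat f\) and \(a_t\) be finite quantizations of \(f\) and \(\theta_t\). Take \(\Xi=(\hat f,a_{1-r}^n)\). Stationarity gives

\[
n\,I(\hat f,a_{-r}^0;y_0\mid\mathcal Z_0)\le H(\hat f)+H(a_{1-r}^n).
\]

Divide by \(n\), let \(n\to\infty\), and then refine the quantizations. We obtain \(I(f,\theta_{-r}^0;y_0\mid\mathcal Z_0)\le h(\mu)\), and therefore \(I(x_0;y_0\mid\mathcal Z_0)\le h(\mu)\).

Let \(P\) be the conditional law of \(x_0\) given \(\mathcal Z_0\). By lemma 1,

\[
\beta(\kappa)=Ev(P)\le\Phi(EI(P))\le\Phi(h(\mu)). \tag{3.2}
\]

It remains to replace \(\Phi(h(\mu))\) by \(\Psi(\mu)\). Fix \(\eta>0\), and put \(G=\lfloor\Phi(\bar h(\theta))/\eta\rfloor\). This variable is invariant and takes finitely many values. Inequality 3.1 gives \(I(G;y_0\mid\mathcal Z_0)=0\). By lemma 1(a), revealing \(G\) does not change \(\beta\). Thus

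\[
\beta(\kappa)=\sum_j\kappa(G=j)\,\beta(\kappa_j),\qquad \kappa_j=\kappa(\,\cdot\mid G=j).
\]

Each \(\kappa_j\) is admissible. The entropy of its \(\theta\)-marginal is the average of \(\bar h\) on \(\{G=j\}\). Since \(\Phi\) is monotone and continuous, inequality 3.2 gives \(\beta(\kappa_j)\le(j+1)\eta\). Hence \(\beta(\kappa)\le\Psi(\mu)+\eta\). ∎

**Proof of Theorem 2.** Write \(\Psi^*=\sup_{\mathcal M}\Psi\). Every law in the closed convex hull of \(\mathcal M\) is the barycenter of a probability measure on \(\mathcal M\). Since \(\Psi\) is the integral of a fixed bounded Borel function, \(\Psi\le\Psi^*\) on this hull.

Let \(K\) be the set of admissible laws whose \(\theta\)-marginal lies in the hull. For an invariant law, admissibility is equivalent to

\[
E\Bigl[\chi(f,\theta,z_{-\infty}^0)\Bigl(\chi'(y_0)-\int\chi'\,dW_{x_0}\Bigr)\Bigr]=0 \tag{3.3}
\]

for all bounded continuous \(\chi,\chi'\). The integrand is bounded and continuous, so \(K\) is closed and convex. It is tight because \(E\|y_t\|^2\le V\). Hence \(K\) is compact.

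Consider any run covered by the theorem, and average the laws of its shifts by \(1,\dots,T\). These averages are tight and satisfy equation 3.3. Their limit points are invariant and have \(\theta\)-marginals in \(M(\theta)\). Thus all their limit points lie in \(K\).

Let \(\mathcal H\) be the linear span, with coefficients in \(R^d\), of the functions

\[
\tanh\bigl(w\cdot(z_0,\tanh z_{-1},\dots,\tanh z_{-n})+w_0\bigr),\qquad n\ge1. \tag{3.4}
\]

Put \(L(\varphi,\kappa)=\int\|\varphi-m(x_0)\|^2\,d\kappa\). The approximation theorem and martingale convergence give \(\inf_{\varphi\in\mathcal H}L(\varphi,\kappa)=\beta(\kappa)\). By the minimax theorem and lemma 2, there is a single \(\varphi\in\mathcal H\), with some window length \(n\), such that

\[
\max_{\kappa\in K}L(\varphi,\kappa)\le\Psi^*+\epsilon/2 .
\]

The loss is bounded and continuous. Consequently every run satisfies

\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\|\varphi(z_{t-n}^t)-m(x_t)\|^2\le\Psi^*+\epsilon/2. \tag{3.5}
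\]

We now realize \(\varphi\) in the form of equation 2.2. For small \(\gamma>0\), take \(\delta=\gamma^2\). Use \(n\) groups of neurons whose unperturbed updates are

\[
s^{(1)}_t=\tanh z_t,\qquad
s^{(2)}_t=\tanh(\gamma s^{(1)}_{t-1}),\qquad
s^{(j)}_t=\tanh s^{(j-1)}_{t-1}\quad(3\le j\le n).
\]

Since \(|\tanh a-a|\le|a|^3/3\), for \(t>n\) we have

\[
s^{(1)}_{t-1}=\tanh z_{t-1}+O(\gamma^2),\qquad
\gamma^{-1}s^{(j)}_{t-1}=\tanh z_{t-j}+O(\gamma)\quad(2\le j\le n).
\]

These estimates are uniform in the time, the data, and the allowed perturbations.

For each term of \(\varphi\) of the form 3.4, add one neuron that reads \(z_t\) and these stored values. Use the coefficients of \(\varphi\) as output weights. Then \(\alpha_t=\varphi(z_{t-n}^t)+O(\gamma)\), uniformly for \(t>n\). For sufficiently small \(\gamma\), inequality 3.5 proves the theorem. ∎

## 4 Entropy Limits Adaptation Fitness

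The bound of theorem 2 is attained by plants that use neither their inputs nor their past outputs.

**Theorem 3.** *For every invariant law \(\mu\) and every \(\epsilon>0\), there is a plant \(x_t=g(\theta_{t-r}^{t-1})\) with the following properties, when it is run with constant inputs and initial values.*

*(a) If \(\mu\in M(\theta)\), every network has error at least \(\Psi(\mu)-\epsilon\).*

*(b) If \(\theta\) has law \(\mu\), then for every \(t\ge1\) and every Borel function \(\alpha_t\) of \(y_1^{t-1}\),*

\[
E\|\alpha_t-m(x_t)\|^2\ge\Psi(\mu)-\epsilon .
\]

Part (b) applies to identifiers with online weight adjustment and unlimited memory. It also shows that, for this plant, \(\theta\) is not adaptation-fit to within \(\Psi(\mu)-\epsilon\) in the sense of Lo (2009).

For a law \(\mu\) and a Borel map \(g:\Theta^Z\to X\), draw \(\theta\sim\mu\) and put \(x_t=g(S^t\theta)\). Given \(\theta\), draw the \(y_t\sim W_{x_t}\) independently. Define

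\[
\beta_t(\mu,g)=\operatorname{mmse}(m(x_t)\mid y_1^{t-1}).
\]

For invariant \(\mu\), these numbers decrease to

\[
\beta(\mu,g)=\operatorname{mmse}(m(x_0)\mid y_{-\infty}^{-1}).
\]

We first find a Borel map with large \(\beta\). We then make it continuous and causal, and finally pass to nonstationary environments.

The plant will spend the entropy of the environment on making its outputs look independent. This is the idea of channel resolvability (Wyner, 1975; Han & Verdú, 1993). The next lemma adapts the relative entropy argument of Hou and Kramer (2013) to tree codes and to prediction error.

**Lemma 3.** *Let \(\zeta_1,\dots,\zeta_n\) be finite-valued random variables, each of which determines its predecessors. Let \(p_k\) be the law of \(\zeta_k\), and put \(\iota_k=-\log p_k(\zeta_k)\) and \(\iota_0=0\). Let \(P_1,\dots,P_n\) belong to a finite collection \(\mathcal P\) of finitely supported laws on \(X\).*

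*Independently of \(\zeta\), form a random code \(\mathcal C\) by drawing independent labels \(c_k(w)\sim P_k\), one for each \(k\) and each value \(w\) of \(\zeta_k\). Put \(x_k=c_k(\zeta_k)\), and draw the \(y_k\sim W_{x_k}\) conditionally independently. Then*

\[
\sum_{k=1}^n\operatorname{mmse}(m(x_k)\mid\mathcal C,y_1^{k-1})
\ge\sum_{k=1}^nv(P_k)-4V\,E\max_{0\le k\le n}\Bigl(\sum_{i\le k}I(P_i)-\iota_k\Bigr)-c\sqrt n,
\]

*where \(c\) depends only on \(\mathcal P\) and the disturbance.*

**Proof.** Let \(R_k=\int W_x\,dP_k(x)\). For \(x\) in the support of \(P_k\), let \(\ell_k(x,\cdot)=dW_x/dR_k\). Choose versions with \(\int\ell_k(x,y)\,dP_k(x)=1\) for all \(y\). Given \(\mathcal C\), the density of \(y_1^n\) with respect to \(R_1\times\dots\times R_n\) is

\[
Z=\sum_w\Pr(\zeta=w)\prod_{k=1}^n\ell_k(c_k(w_k),y_k).
\]

Condition on \((\zeta,x_1^n,y_1^n)\). A path \(w\) that agrees with \(\zeta\) up to time \(k\) and differs at time \(k+1\) differs at all later times. Its later labels remain independent with their original laws, so the corresponding factors average to one. The paths that agree up to time \(k\) have total probability \(e^{-\iota_k}\). Therefore

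\[
E[Z\mid\zeta,x_1^n,y_1^n]\le\sum_{k=0}^ne^{-\iota_k}\prod_{i\le k}\ell_i(x_i,y_i).
\]

Unconditionally, the pairs \((x_i,y_i)\) are independent, and \(\log\ell_i(x_i,y_i)\) has mean \(I(P_i)\). Its variance is finite, because it is bounded above and is less than \(-s\) with probability at most \(e^{-s}\). Jensen's inequality and Doob's \(L^2\) maximal inequality give

\[
E\log Z\le\log(n+1)+E\max_{0\le k\le n}\Bigl(\sum_{i\le k}I(P_i)-\iota_k\Bigr)+c'\sqrt n. \tag{4.1}
\]

By the chain rule,

\[
E\log Z=\sum_kE\,D\bigl(\operatorname{law}(y_k\mid\mathcal C,y_1^{k-1})\,\|\,R_k\bigr).
\]

Since \(x_k\) has law \(P_k\), we also have

\[
v(P_k)=\operatorname{mmse}(m(x_k)\mid\mathcal C,y_1^{k-1})+E\bigl\|E[y_k\mid\mathcal C,y_1^{k-1}]-Ey_k\bigr\|^2 .
\]

By inequality 2.4, the last terms sum to at most \(4VE\log Z\). Now use inequality 4.1. ∎

We turn this code into a time-invariant map by means of a Rokhlin tower, as in the theory of sliding-block codes (Gray, 2011).

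**Lemma 4.** *For invariant \(\mu\), the supremum of \(\beta(\mu,g)\) over Borel maps \(g\) with finite range is at least \(\Psi(\mu)\).*

**Proof.** Fix \(\epsilon>0\). Choose a sufficiently fine partition \(\mathcal A\), and round \(h_{\mathcal A}\) down to a finite-valued function \(h'\) such that

\[
\int\Phi(h')\,d\mu\ge\Psi(\mu)-\epsilon .
\]

The function \(h'\) is invariant and is determined by \(a_{-\infty}^0\). Let \(G=\{h'>0\}\). If \(\mu(G)=0\), then \(\Psi(\mu)\le\epsilon\), so we may assume \(\mu(G)>0\).

For each positive value \(h_j\) of \(h'\), choose a nearly optimal mixture in equation 2.3. Repeat each component of weight \(\lambda\) exactly \(\lfloor n\lambda\rfloor\) times, and pad with point masses. For all large \(n\), this gives laws \(P_{j,1},\dots,P_{j,n}\) such that

\[
\sum_kI(P_{j,k})\le nh_j,\qquad \sum_kv(P_{j,k})\ge n(\Phi(h_j)-\epsilon). \tag{4.2}
\]

All these laws belong to a finite collection that does not depend on \(n\).

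We next find a set \(F\subset G\), determined by \(a_{-\infty}^0\), such that \(F,SF,\dots,S^{n-1}F\) are disjoint and

\[
n\mu(F)>\mu(G)-\epsilon,\qquad
E\bigl[1_F(nh'-J_n)^+\bigr]\le E(h'-J_n/n)^+ . \tag{4.3}
\]

On \(G\), the sequence \(a\) is almost surely not periodic. Rokhlin's lemma, applied to this sequence, gives a base \(F_0\subset G\) that satisfies the first inequality. Approximate \(F_0\) by a set \(F_1\) that is the intersection of \(G\) with an event depending on finitely many \(a_t\). Put

\[
F_2=F_1\setminus\bigcup_{k=1}^{n-1}S^kF_1 .
\]

Any \(n\) consecutive shifts of \(F_2\) are disjoint. If the approximation is close enough, the first inequality still holds. For all large \(l\), the set \(S^lF_2\) is determined by \(a_{-\infty}^0\). By disjointness, one of any \(n\) consecutive such sets satisfies the second inequality. Call it \(F\).

For each \(j\), each \(k\le n\), and each word \(w\in\mathcal A^n\), draw an independent label \(c_{j,k}(w)\sim P_{j,k}\). Whenever \(S^t\theta\in F\) and \(h'=h_j\), set

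\[
x_{t+k}=c_{j,k}(a_{t+1}^{t+n}),\qquad 1\le k\le n .
\]

These blocks do not overlap. At all other times, let \(x_t\) be a fixed point of \(X\). For each code \(\mathcal C\), this defines a Borel map \(g_{\mathcal C}\) with finite range.

Fix the code, and put \(\Delta_t=\|m(x_t)-E[m(x_t)\mid y_{-\infty}^{t-1}]\|^2\). The events \(\{S^{-k}\theta\in F\}\), \(1\le k\le n\), are disjoint. By stationarity,

\[
\beta(\mu,g_{\mathcal C})=E\Delta_0\ge\sum_{k=1}^nE[1_F\Delta_k].
\]

Because \(F\) is determined by \(a_{-\infty}^0\), revealing \(a_{-\infty}^0\) to the predictor can only decrease each term on the right.

On \(F\), every earlier block ends by time zero, so \(a_{-\infty}^0\) determines \(x_{-\infty}^0\). Hence, on \(F\) and given \(a_{-\infty}^0\), the outputs \(y_{-\infty}^0\) are independent of \((a_1^n,y_1^n)\) and may be discarded.

Now average over the code. Apply lemma 3 conditionally on \(a_{-\infty}^0\), with \(\zeta_1=\dots=\zeta_n=a_1^n\). By inequalities 4.2 and 4.3, and because \(n\mu(F)\le1\),

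\[
\begin{aligned}
E\beta(\mu,g_{\mathcal C})
&\ge E\Bigl[1_F\Bigl(n(\Phi(h')-\epsilon)-4V(nh'-J_n)^+-c\sqrt n\Bigr)\Bigr]\\
&\ge\int\Phi(h')\,d\mu-(V+1)\epsilon-4V\,E(h'-J_n/n)^+-c/\sqrt n .
\end{aligned}
\]

The last two terms tend to zero, since \(J_n/n\to h_{\mathcal A}\ge h'\) in \(L^1\). Some code does at least as well as the average, and \(\epsilon\) is arbitrary. ∎

Making \(g\) continuous requires care. A rare change in the plant could reveal information that helps the identifier long afterward. The finite capacity assumption controls this effect.

**Lemma 5.** *Let \(\mu\) be invariant, and let \(g\) be Borel with finite range \(X_0\). For every \(\epsilon>0\), there is a continuous map \(g'\), depending on finitely many coordinates and taking values in the convex hull of \(X_0\), such that \(\beta(\mu,g')\ge\beta(\mu,g)-\epsilon\). If \(g\) depends only on \(\theta_0\), so can \(g'\).*

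**Proof.** Fix \(\eta\in(0,1/2)\). Outside a set of measure \(\eta/2\), the map \(g\) agrees with an \(X_0\)-valued Borel function of finitely many coordinates. Choose compact subsets of the level sets of this function that omit total measure at most \(\eta/2\). A continuous partition of unity then gives a map \(g'\) of the required form with \(\mu(g'\ne g)\le\eta\).

Let \(x'_t=g'(S^t\theta)\) and \(d_t=1\{x'_t\ne x_t\}\). Given \(\theta\), draw all the variables \(y_t\sim W_{x_t}\) and \(y''_t\sim W_{x'_t}\) independently. Put \(y'_t=y_t\) if \(d_t=0\), and \(y'_t=y''_t\) otherwise. Then \(y'\) is an output process for \(g'\). Moreover, \(y'_t\) is a function of \(y_t\) and \(L_t=(d_t,d_ty''_t)\).

Let \(C_0\) be the capacity on the convex hull of \(X_0\), and let \(H_2\) be the binary entropy function. Conditional independence given \(\theta\) yields

\[
\sum_{t=1}^nI(y_t;L_1^{t-1}\mid y_1^{t-1})
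\le I(y_1^n;L_1^n)
\le\sum_{t=1}^nI(\theta;L_t)
\le n\bigl(H_2(\eta)+\eta C_0\bigr).
\]

Changing the target from \(m(x'_t)\) to \(m(x_t)\) changes a minimum mean square error by at most \(4V\eta\). Hence

\[
\beta_t(\mu,g')\ge\operatorname{mmse}(m(x_t)\mid y_1^{t-1},L_1^{t-1})-4V\eta .
\]

Apply lemma 1(a), average over \(t\le n\), and let \(n\to\infty\). We obtain

\[
\beta(\mu,g')\ge\beta(\mu,g)-4V\bigl(H_2(\eta)+\eta C_0+\eta\bigr).
\]

Take \(\eta\) small. ∎

The last lemma rests on the principle that a finite-state machine gains little over a long window (Feder et al., 1992).

**Lemma 6.** *Let \(x_t=g(\theta_{t-r}^t)\) be a plant with values in the convex hull of a finite set, run with constant inputs and initial values. For every \(\mu\in M(\theta)\), every network has error at least \(\beta(\mu,g)\).*

**Proof.** Choose \(e_t\) to round the state to the nearest point of a grid of spacing \(\delta\). The network becomes a time-invariant machine with a finite number \(q\) of states.

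Let \(\tau\) be uniform on \(\{1,\dots,T\}\) and independent of the run. Then \(S^\tau\theta\) has law \(\mu_T\). The output \(\alpha_{\tau+k}\) is a function of \(s_{\tau+1}\) and \(y_{\tau+1}^{\tau+k-1}\). Also,

\[
\sum_{k=1}^nI(y_{\tau+k};s_{\tau+1}\mid y_{\tau+1}^{\tau+k-1})\le\log q .
\]

The state \(s_{\tau+1}\) is computed from outputs up to time \(\tau\), so lemma 1(a) applies and gives

\[
\frac1n\sum_{k=1}^nE\|\alpha_{\tau+k}-m(x_{\tau+k})\|^2
\ge\frac1n\sum_{k=1}^n\beta_k(\mu_T,g)-\frac{4V\log q}{n}. \tag{4.4}
\]

The left side differs from the average error over \(1,\dots,T\) by \(O(n/T)\).

The function \(\beta_k(\cdot,g)\) is weakly continuous. To see this, consider all Borel predictors based on \(y_1^{k-1}\) with norm at most \(\sqrt V\). By continuity in total variation, their conditional risks given \(\theta\) form a bounded equicontinuous family on the compact space \(\Theta^Z\). Weak convergence is uniform over such a family, so the infima of the risks converge.

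Let \(T\to\infty\) along a sequence with \(\mu_T\to\mu\). Since \(\beta_k(\mu,g)\ge\beta(\mu,g)\), inequality 4.4 shows that the error is at least \(\beta(\mu,g)-4V(\log q)/n\). Let \(n\to\infty\). ∎

**Proof of Theorem 3.** Lemmas 4 and 5 give a continuous map \(g\) of finitely many coordinates with \(\beta(\mu,g)\ge\Psi(\mu)-\epsilon\). Its values lie in the convex hull of a finite set. Replacing \(g\) by \(g\circ S^{-l}\) merely delays the stationary process \((x,y)\), so it leaves \(\beta\) unchanged. For large \(l\), the result is a plant that reads only past values of \(\theta\). Part (a) follows from lemma 6. Part (b) follows from \(\beta_t\ge\beta\). ∎

Theorem 2, with \(\mathcal F=\{f\}\) and \(\mathcal M=M(\theta)\), and theorem 3(a) together prove the first assertion of theorem 1.

## 5 The Price of Accommodation in Closed Form

For gaussian noise we use the identity of Guo, Shamai, and Verdú (2005). If \(x\sim P\) and \(N\) is an independent standard gaussian vector, then

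\[
I(x;x+\sigma N)=\frac12\int_0^{1/\sigma^2}\operatorname{mmse}(x\mid\sqrt s\,x+N)\,ds. \tag{5.1}
\]

We also use a reduction to two-point laws, in the manner of Ordentlich and Polyanskiy (2022).

**Theorem 4.** *In examples 1 and 2, the function \(\Phi\) is as stated in theorem 1, in every dimension \(d\).*

**Proof.** Fix a unit vector \(e\).

*Example 2.* Let \(\eta(s)\) be the minimum mean square error of a fair sign \(b\) observed as \(\sqrt s\,Bb+N\) in one dimension. We claim that for every finitely supported \(P\) on the ball and every real function \(\chi\),

\[
\operatorname{mmse}(\chi(x)\mid\sqrt s\,x+N)\ge\eta(s)\operatorname{Var}\chi(x). \tag{5.2}
\]

Consider the polytope of laws on the support of \(P\) that give \(\chi\) the same mean as \(P\) does. Its extreme points have at most two atoms. Write \(P\) as a mixture of them. The variance is the average of their variances, and revealing the component can only decrease the error. It therefore suffices to prove inequality 5.2 for a two-point law with positive variance.

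Let the two points have probabilities \(p,1-p\) and output densities \(q,q'\). The ratio of error to variance is

\[
\int\frac{qq'}{pq+(1-p)q'} .
\]

This is convex in \(p\). It is symmetric about \(p=1/2\), because a reflection exchanges \(q\) and \(q'\). Its minimum is therefore the error for a fair sign whose amplitude is half the distance between the points. That amplitude is at most \(B\), so the minimum is at least \(\eta(s)\). This proves the claim.

Sum inequality 5.2 over the coordinates of \(x\), and apply identity 5.1. Since \(C=\frac12B^2\int_0^{1/\sigma^2}\eta(s)\,ds\), we obtain

\[
I(P)\ge C\,v(P)/B^2 .
\]

Also \(v(P)\le B^2\). Hence \(\Phi(h)\le B^2\min\{1,h/C\}\). Equality is attained in equation 2.3 by using a point mass and the fair law on \(\pm Be\), which has \(I=C\) and \(v=B^2\).

*Example 1.* Scale so that \(B=1\). Define

\[
G(v)=\psi(\sqrt v)=\sum_{k\ge1}\frac{v^k}{2k(2k-1)},\qquad \Gamma(a)=G(\|a\|^2).
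\]

The function \(G\) is increasing and convex, with \(G(0)=0\). For \(\|a\|<1\), the Hessian of \(\Gamma\) has radial eigenvalue \(\psi''(\|a\|)\) and tangential eigenvalue \(\psi'(\|a\|)/\|a\|\). Both are at most \(1/(1-\|a\|^2)\).

Let \(Q,R\) be laws on the unit ball. Put \(R_s=(1-s)R+sQ\), let \(a_s\) be its mean, and put \(\Delta=a_1-a_0\). Suppose \(\|a_0\|<1\). Taylor's formula, applied pointwise to the densities \(q,q'\) of \(Q,R\), gives

\[
D(Q\|R)=\int_0^1(1-s)F(s)\,ds,\qquad F(s)=\int\frac{(q-q')^2}{sq+(1-s)q'} .
\]

By the Cauchy–Schwarz inequality, for \(0<s<1\),

\[
\|\Delta\|^2=\Bigl\|\int(y-a_s)\,d(Q-R)\Bigr\|^2\le F(s)\,(1-\|a_s\|^2).
\]

Thus \(F(s)\ge\frac{d^2}{ds^2}\Gamma(a_s)\), and so

\[
D(Q\|R)\ge\Gamma(a_1)-\Gamma(a_0)-\nabla\Gamma(a_0)\cdot\Delta .
\]

Now let \(P\) be finitely supported, and put \(R=\int W_x\,dP\). If the mean \(a_0\) of \(R\) has norm one, then \(v(P)=0\). Otherwise, take \(Q=W_x\) and average over \(x\). The linear term vanishes, and convexity gives

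\[
I(P)\ge G\bigl(v(P)+\|a_0\|^2\bigr)-G\bigl(\|a_0\|^2\bigr)\ge G(v(P)).
\]

Thus \(I(P)\ge G(v(P))\) in both cases. Convexity extends this inequality to the mixtures in equation 2.3. Hence \(G(\Phi(h))\le\min\{h,\log2\}\), that is, \(\Phi(h)\le\rho^2\).

For equality, let \(P\) give equal probability to the two laws on \(\{e,-e\}\) with means \(\pm\rho e\). Then \(I(P)=\psi(\rho)\) and \(v(P)=\rho^2\). ∎

This completes the proof of theorem 1.

## 6 Zero Entropy, Chaos, and Randomly Chosen Plants

We first give the necessary and sufficient condition for adaptation.

**Corollary 1.** *Suppose \(m\) is not constant. The following are equivalent.*

1. *Every limit law of \(\theta\) has zero entropy.*
2. *For every plant and every \(\epsilon>0\), some network has error less than \(\epsilon\) on all runs.*
3. *Statement 2 holds for all plants of the form \(x_t=g(\theta_t)\).*

**Proof.** Theorem 2 shows that statement 1 implies statement 2, which implies statement 3.

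Suppose some \(\mu\in M(\theta)\) has positive entropy. Every finite partition is a join of two-set partitions. Hence there is a Borel set \(A\subset\Theta\) for which \(1_A(\theta_t)\) has positive entropy rate under \(\mu\). Let \(g\) take two values with distinct means, one on \(A\) and one on its complement.

If \(\beta(\mu,g)=0\), then \(y_{-\infty}^{-1}\) determines \(x_0\), so \(H(x_t\mid y_1^{t-1})\to0\). It would follow that

\[
H(x_1^n)=\sum_{t=1}^nI(x_t;y_t\mid y_1^{t-1})+H(x_1^n\mid y_1^n)
\le2\sum_{t=1}^nH(x_t\mid y_1^{t-1})=o(n),
\]

a contradiction. Thus \(\beta(\mu,g)>0\). Lemmas 5 and 6 show that statement 3 fails. ∎

Constant environments satisfy the condition. So do environments whose average step size tends to zero in mean, and quasi-periodic environments with unknown frequencies and phases. None of them needs to be observable.

**Corollary 2.** *Let \(\theta_{t+1}=\Lambda(\theta_t)\), where \(\Lambda:\Theta\to\Theta\) is continuous with topological entropy \(h_{\rm top}\). Fix \(\epsilon>0\).*

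*For every family \(\mathcal F\) as in theorem 2, one network has error at most \(\Phi(h_{\rm top})+\epsilon\) for all plants in \(\mathcal F\), all initial conditions, and all inputs.*

*Conversely, there are an initial law, a plant \(x_t=g(\theta_t)\), and a run on which every identifier has mean square excess error at least \(\Phi(h_{\rm top})-\epsilon\) at every time.*

**Proof.** Let \(\mathcal M\) be the compact set of invariant laws on two-sided orbits of \(\Lambda\). It contains all limit laws. By the variational principle (Walters, 1982), the supremum of the entropies of its ergodic members is \(h_{\rm top}\). Theorem 2 gives the first assertion.

Choose an ergodic \(\mu\in\mathcal M\) with \(\Phi(h(\mu))\) close to \(\Phi(h_{\rm top})\), and take the plant constructed for theorem 3. Along an orbit, this plant is a continuous function of \(\theta_{t-r}\) alone. Applying that function to \(\theta_t\) instead leaves \(\beta\) unchanged. ∎

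**Example 3.** The logistic map \(\Lambda(\theta)=4\theta(1-\theta)\) has topological entropy \(\log2\). In examples 1 and 2, \(\Phi(\log 2)=B^2\). The constant output zero already achieves this error. Thus a one-dimensional deterministic environment with known dynamics can make the observations useless in the worst case.

**Example 4.** Let \(\theta\) be a known normal binary sequence. It is adaptation-fit to any accuracy in Lo's sense, since there is nothing to learn about it. Its only limit law is fair coin tossing, so \(\Pi(\theta)=B^2\) in examples 1 and 2. Therefore theorem 2 of Lo (2009), which passes from adaptation fitness to a network on a finite interval, does not extend to an infinite interval for networks with positive tolerance.

The plants of section 4 were designed for the environment. The final theorem shows that a table filled in at random can be just as hard to identify.

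**Theorem 5.** *Let \(\Theta\) be finite, and let \(\mu\) be ergodic with entropy \(h>0\). Let \(P\) be a finitely supported law on \(X\) with \(I(P)\le h\). Choose the values of \(g_r:\Theta^r\to X\) independently from \(P\), and put \(x_t=g_r(\theta_{t-r+1}^t)\). Then*

\[
\beta(\mu,g_r)\longrightarrow v(P)\quad\text{in probability as }r\to\infty .
\]

**Proof.** Fix \(n\), and let \(r>2n\). Let \(F_r\) be the event that the word \(\theta_{n-r+1}^0\) has no period less than \(n\). Since \(\mu\) gives no mass to periodic sequences, \(\mu(F_r)\to1\).

Fix a past in \(F_r\), and consider all its continuations up to time \(n\). Windows of length \(r\) ending at distinct times \(1\le k<k'\le n\) are distinct, since equality would give \(\theta_{n-r+1}^0\) the period \(k'-k\). Windows ending at the same time \(k\) are distinct whenever the continuations \(\theta_1^k\) differ. The relevant entries of \(g_r\) therefore form the code of lemma 3, with \(\zeta_k=\theta_1^k\).

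Reveal \(\theta_{-\infty}^0\) to the predictor. The outputs \(y_{-\infty}^0\) then carry no further information. With \(J_k\) defined by the partition of \(\Theta\) into points and \(J_0=0\), lemma 3 gives

\[
E\beta(\mu,g_r)\ge\mu(F_r)\,v(P)-\frac{4V}{n}E\max_{0\le k\le n}\bigl(kI(P)-J_k\bigr)-\frac c{\sqrt n}.
\]

The maximum divided by \(n\) lies in \([0,I(P)]\). It tends to zero almost surely, because \(J_k/k\to h\ge I(P)\). Letting first \(r\) and then \(n\) tend to infinity, we obtain \(\liminf_rE\beta(\mu,g_r)\ge v(P)\).

On the other hand, the constant predictor \(\bar m=\int m\,dP\) gives

\[
\beta(\mu,g_r)\le v_r:=\sum_{w\in\Theta^r}\mu(w)\,\|m(g_r(w))-\bar m\|^2 .
\]

The variable \(v_r\) has mean \(v(P)\) and variance at most \(16V^2\max_w\mu(w)\). This variance tends to zero, because the law of \(\theta_1^\infty\) has no atoms. Hence

\[
E|\beta(\mu,g_r)-v(P)|\le E\bigl[v_r-\beta(\mu,g_r)\bigr]+E|v_r-v(P)|\longrightarrow0 .\qquad∎
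\]

**Remark.** In example 1, take the two-point law \(P\) from the end of the proof of theorem 4. A random plant with long memory then nearly attains \(\Phi(h)\) with high probability, at every positive entropy. In example 2, a random table with entries \(\pm Be\) has a sharp threshold at \(h=C\). If \(h\ge C\), the error of the best identifier tends to \(B^2\). If \(h<C\), a fixed-weight network achieves at most \(B^2h/C+\epsilon\).

## 7 Conclusion

The long-run adaptive capability of fixed-weight recurrent networks for series-parallel identification is governed by the entropy of the environment. The worst-case price of accommodation is obtained by applying one function, determined by the disturbance, to the entropies of the ergodic components of the limit laws. A single network comes arbitrarily close to this price over an infinite time interval, under arbitrary inputs and small arithmetic errors. In stationary environments, no identifier can guarantee a lower price. Constant environments can be accommodated without being observable because they have zero entropy, and this is exactly the property that is needed.

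The proofs give no bound on the number of neurons. How that number grows as the error approaches the price remains open.
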